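# A Parameterized Dichotomy for Planning Without Preconditions on Subgraph-Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bäckström, Jonsson, Ordyniak and Szeider (2012) showed that planning without preconditions, parameterized by plan length, is fixed-parameter tractable for actions with two effects and W[1]-complete for actions with three. We ask which classes of action–variable incidence graphs make this problem tractable, and we answer the question for every class closed under subgraphs. The answer is not nowhere denseness. It is given by an invariant that we call the *selection number*, which counts how many independent edge choices can be wired into one subdivided clique. If the selection number $c$ is finite, then instances of size $N$ with length bound $k$ can be solved in time $f(k)N^{O(c+1)}$, where $f$ depends on the class. Under the Exponential Time Hypothesis, this exponent is optimal up to a factor $O(\log c)$ for large $c$, and no class with infinite selection number is fixed-parameter tractable.

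## 1 Introduction

In propositional planning one looks for a short sequence of actions that leads from an initial state to a goal. The problem is NP-hard even if actions have no preconditions and merely overwrite variables [6]. Downey, Fellows and Stege [8] proposed the plan length $k$ as a parameter. Bäckström, Jonsson, Ordyniak and Szeider [4, 5] settled the precondition-free case in terms of the number of effects. Two effects give a fixed-parameter tractable problem, by a reduction to Directed Steiner Tree. Three effects suffice to encode Multicolored Clique. Other work combines $k$ with further numerical parameters [15], or studies classical complexity over classes of causal graphs [3].

The number of effects is a property of the *incidence graph*, which joins each action to the variables that it writes. It is therefore natural to ask which classes of incidence graphs are tractable. For first-order model checking on subgraph-closed classes, the frontier is nowhere denseness [9, 12], and the positive half of this result applies to our problem.

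The two-effect theorem shows that the frontier must lie elsewhere here, because its incidence graphs include all once-subdivided cliques. A second dense but tractable class arises when each variable is written by boundedly many actions; there a bounded search tree works. So there are three unrelated reasons for tractability. Are there others, and is there any reason for hardness besides the clique reduction of [4]?

### New Contributions

We isolate the graphs behind that reduction and call their subdivisions *webs*. The *selection number* $\operatorname{sel}(\mathcal C)$ of a class $\mathcal C$ is the largest number of selector variables in arbitrarily large webs of bounded path length (see Section 3). Our main result says that webs are the only obstruction.

> **(1)** Assume the Exponential Time Hypothesis (ETH). Planning without preconditions is fixed-parameter tractable on a subgraph-closed class $\mathcal C$ of incidence graphs if and only if $\operatorname{sel}(\mathcal C)$ is finite.

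The selection number also governs the degree of the polynomial.

> **(2)** If $\mathcal C$ is subgraph-closed and $\operatorname{sel}(\mathcal C)=c$ is finite, then the problem can be solved in time $f(k)N^{O(c+1)}$, where $N$ is the input size. Under ETH and for sufficiently large $c$, it cannot be solved in time $f(k)N^{\delta c/\log c}$, where $\delta>0$ is an absolute constant.

The algorithm needs no complexity assumption, and it allows any domain and any number of effects. The lower bounds hold for Boolean variables. Table 1 gives examples.

| Incidence graphs | Nowhere dense | sel |
|---|---|---|
| actions of degree at most 2 (the tractable case of [4]) | no | 0 |
| variables of degree at most $d$, for fixed $d\ge2$ | no | 0 |
| any nowhere dense class | yes | 0 |
| every block is planar or of one of the first two kinds | no | 0 |
| actions of degree at most 2 after deleting at most $c$ variables | no | $c$ |
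| actions of degree at most 3 (the hard case of [4]) | no | $\infty$ |

*Table 1: Selection numbers of some classes.*

The lower bound adapts the reduction of [4]. Most of the work goes into the algorithm. It branches on functional dependencies between parts of a plan, until every part that is still undetermined has polynomially many candidates. We show that at this point a plan exists, or the instance is small, or the incidence graph contains a large web.

Several tools come from earlier work. Lemma 1 is the semi-ladder algorithm of Fabiański et al. [10]. Splitting an instance into locally consistent ones follows an idea of Marx [17]. Lemma 4 adapts the separator argument for hypertree width [1], using a variant of weak reachability [13]. Lemma 8 uses a ball-growing argument of the kind known from the search for short subdivisions [14].

## 2 Parameterized Complexity

A problem with parameter $k$ is *fixed-parameter tractable* if some algorithm solves instances of size $N$ in time $f(k)N^{O(1)}$. Since we treat arbitrary graph classes, we do not require $f$ to be computable. ETH asserts that for some $\varepsilon>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\varepsilon n})$.

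For a fixed graph $H$ on $\{1,\dots,h\}$, the problem $\mathrm{ColSub}(H)$ takes a graph whose vertices are colored with $1,\dots,h$. It asks for one vertex of each color such that the vertices of colors $j$ and $j'$ are adjacent whenever $jj'\in E(H)$.

**Proposition 1** (Marx [16]; in this form [7, Theorem 1.1]). *Assume ETH. There is an $\alpha>0$ such that for every sufficiently large $h$ there is an $h$-vertex graph $H$ of maximum degree 3 for which $\mathrm{ColSub}(H)$ has no $O(n^{\alpha h/\log h})$-time algorithm.*

Besides the theorems of Ramsey and Turán, we use one result from extremal graph theory.

**Proposition 2** (Füredi [11]; see also [2]). *Let $H$ be a fixed bipartite graph in which all vertices on one side have degree at most 2. Then $n$-vertex graphs with no subgraph $H$ have $O(n^{3/2})$ edges.*

## 3 Planning Framework

An instance $\mathbb P=\langle V,D,A,I,G\rangle$ has variables $V$ over a finite domain $D$, actions $A$, an initial state $I$ and a goal $G$. The state $I$ is a total assignment, and $G$ is a partial one. Each action $a$ has a partial assignment $\operatorname{eff}(a)$ as its effect. It can be applied in any state, and it overwrites the variables on which $\operatorname{eff}(a)$ is defined. A *plan* is a sequence of actions that takes $I$ to a state agreeing with $G$.

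Let $B$ be the set of variables that have a goal value different from their initial value. Among the variables that have a goal value, let $\operatorname{good}(a)$ contain those that $a$ sets to this value, and let $\operatorname{bad}(a)$ contain those that $a$ sets to another value. Only the last write to a variable matters. Hence $\langle a_1,\dots,a_l\rangle$ is a plan if and only if
$$
B\subseteq\bigcup_{j}\operatorname{good}(a_j)\qquad\text{and}\qquad \operatorname{bad}(a_i)\subseteq\bigcup_{j>i}\operatorname{good}(a_j)\ \text{ for all } i. \tag{$*$}
$$

The *incidence graph* $\Gamma$ of $\mathbb P$ is the bipartite graph on $V\cup A$ that joins each action to the variables it writes. Its vertices have two *sorts*, variables and actions, and isomorphisms must preserve sorts. A class of such graphs is *monotone* if it is closed under isomorphisms and subgraphs. For a monotone class $\mathcal C$ we consider the following problem.

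> $\mathcal C$-**Bounded Planning**
> *Instance:* An instance $\mathbb P$ without preconditions whose incidence graph is in $\mathcal C$, and an integer $k\ge1$.
> *Parameter:* $k$.
> *Question:* Is there a plan with at most $k$ actions?

The graph $W(c,m)$ has *selectors* $p_1,\dots,p_c$, *anchors* $u_1,\dots,u_m$, and *forks* $a_{i,x,y}$ for $1\le i\le c$ and $1\le x<y\le m$. The fork $a_{i,x,y}$ is adjacent to $p_i$, $u_x$ and $u_y$, and there are no other edges.

A *$(c,m,r)$-web* in $\Gamma$ is a subgraph obtained from $W(c,m)$ by replacing the edges with internally disjoint paths of length at most $r$. Its selectors must be variables and its forks must be actions. Anchors may be of either sort. We define
$$
\operatorname{sel}(\mathcal C)=\sup\{\,c\ge1 : \text{there is an } r \text{ such that for all } m, \text{ some } \Gamma\in\mathcal C \text{ contains a } (c,m,r)\text{-web}\,\},
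$$
with $\sup\varnothing=0$.

The first four rows of Table 1 follow because a web with $m\ge3$ has actions of degree 3, has a variable of degree $\binom m2$, contains $K_m$ with edges replaced by paths of length at most $2r$, and is 2-connected. The class in the last row contains every $W(c,m)$.

The class in the fifth row contains $W(c,m)$ for all $m$. If one of its graphs contains a $(c+1,m,r)$-web, then some selector $p_i$ is not among the deleted variables. Each of the $\binom m2$ forks of $p_i$ has a deleted neighbor on its own three paths. A vertex other than $p_i$ serves at most $m-1$ of these forks, so $m\le 2c$.

## 4 Parameterized Complexity of $\mathcal C$-Bounded Planning

Results (1) and (2) follow from Theorems 1 and 2 below.

### 4.1 Hardness Results

**Theorem 1.** *Assume ETH. There are constants $\delta>0$ and $c_0$ with the following property. If $\mathcal C$ is monotone and $\operatorname{sel}(\mathcal C)\ge c\ge c_0$, then $\mathcal C$-Bounded Planning cannot be solved in time $f(k)N^{\delta c/\log c}$ for any $f$, even for $D=\{0,1\}$.*

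*Proof.* Fix $r$ such that $\mathcal C$ contains $(c,m,r)$-webs for all $m$. In such a web, color each pair $x<y$ by the sorts of $u_x,u_y$ and the lengths of the $3c$ paths at $a_{1,x,y},\dots,a_{c,x,y}$. There are finitely many colors. By Ramsey's theorem and monotonicity, there is one color such that for every $m$ the web in which all pairs have this color belongs to $\mathcal C$. All anchors of these webs have the same sort.

Let $H$ be a fixed graph with $h$ vertices, at most $c$ edges and no isolated vertex. Take an instance of $\mathrm{ColSub}(H)$, and number its vertices $1,\dots,n$ in order of color. From the above web with $m=n+1$ we keep the following parts.

- We keep the anchors $u_1,\dots,u_n$, and one selector $p_i$ for each edge of $H$.
- If the $i$-th edge of $H$ is $jj'$, we keep $a_{i,x,y}$ and its three paths for every input edge $xy$ between the colors $j$ and $j'$.
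- If the anchors are actions, we put $z_x=u_x$. Otherwise, $z_x$ is the neighbor of $u_x$ on the path to $a_{1,x,n+1}$, and we keep $z_x$ and the edge $u_xz_x$.

The resulting graph is in $\mathcal C$. Orient its paths from selectors to forks and from forks to anchors, and orient each edge $u_xz_x$ towards $z_x$. An action sets its in-neighbors to 0 and its out-neighbors to 1. Initially the selectors are 1 and all other variables are 0. The goal is 0 everywhere.

Let $\lambda_i$ be the number of actions, other than anchors, on the three paths of a fork of $p_i$. This number is the same for all forks of $p_i$. Put $k=h+\sum_i\lambda_i$.

Given a copy of $H$, take the actions on the paths of its forks and the actions $z_x$ of its vertices. In topological order they form a plan of length $k$.

Conversely, by $(*)$ every plan contains an out-neighbor of each selector. Every other variable has exactly one out-neighbor. So for each $i$ the plan contains all $\lambda_i$ actions belonging to some fork $a_{i,x,y}$, as well as $z_x$ and $z_y$. A plan of length at most $k$ therefore contains at most $h$ actions $z_x$, with at least one of each color. The chosen edges form a copy of $H$.

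For fixed $H$, the parameter $k$ is constant, and the instance can be written down in time $O(n^5)$ even if effects are encoded as vectors. Now take $H$ from Proposition 1 with $\lfloor 2c/3\rfloor$ vertices, and discard its isolated vertices. ∎

### 4.2 Fixed-Parameter Tractability

**Theorem 2.** *Let $\mathcal C$ be monotone and $\operatorname{sel}(\mathcal C)<c$ for an integer $c\ge1$. Then $\mathcal C$-Bounded Planning can be solved in time $f(k)N^{O(c)}$, where $f$ depends on $\mathcal C$.*

For the rest of this section and for Section 5, fix $\mathcal C$ and $c$, and put
$$q=c+2,\qquad w=3q+1.$$
Let $\Gamma\in\mathcal C$ be the incidence graph of the input, and let $n$ be its number of vertices. We may assume $B\neq\varnothing$.

We first bound the number of variables that an action can damage. An action $a$ *covers* the variables in $\operatorname{good}(a)$.

**Lemma 1.** *There is a function $b$ such that for every $T\subseteq V$ one can compute, in time $f(k)N^{O(1)}$, a set $T'\subseteq T$ of size at most $b(k)$ with the following property. Every set of at most $k$ actions that covers $T'$ also covers $T$.*

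*Proof.* For some $d$, no graph in $\mathcal C$ contains $K_{d,d}$. Otherwise every $W(c,m)$ would be in $\mathcal C$.

Start with $T'=\varnothing$. While some set of at most $k$ actions covers $T'$ and misses a variable $v\in T$, add $v$ to $T'$. Dynamic programming over the subsets of $T'$ performs this test in time $2^{|T'|}N^{O(1)}$.

Let $v_1,v_2,\dots$ be the added variables, and let $S_1,S_2,\dots$ be the sets that missed them, each in some order. Color a pair $j<i$ by the index in $S_i$ of an action that covers $v_j$. Suppose that $2d$ rounds form a monochromatic set. The actions with the common index in the last $d$ of these rounds cover the variables of the first $d$ rounds. These actions are distinct, since the action of round $i$ misses $v_i$ and the later ones cover it. This gives a $K_{d,d}$. So Ramsey's theorem bounds the number of rounds. ∎

Apply the lemma to $B$ and to every set $\operatorname{bad}(a)$. Call the results $B'$ and $\operatorname{bad}'(a)$, and order each of them. For sequences of length at most $k$, we may use these sets in $(*)$.

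**Patterns.** A *pattern* is an acyclic digraph $F$ whose nodes are *action nodes* and *variable nodes*, such that:

- every arc joins nodes of different sorts, and there are at most $k$ action nodes;
- every variable node has exactly one out-neighbor;
- every action node has an ordered list of at most $b(k)$ out-neighbors;
- some variable nodes, the *terminals*, are labeled bijectively by $B'$, and every node without an in-neighbor is a terminal.

The number of patterns is bounded in terms of $k$. Walks, paths and connectivity in $F$ ignore directions unless stated otherwise. We write $\partial C$ for the set of nodes outside $C$ that have a neighbor in $C$.

A partial map $\sigma$ from nodes to vertices of $\Gamma$ is *legal* if it preserves sorts and satisfies the following wherever it is defined:

- each terminal is mapped to its label;
- if $x$ is an action node of out-degree $e$, then $|\operatorname{bad}'(\sigma(x))|=e$, and the $j$-th out-neighbor of $x$ is mapped to the $j$-th element of $\operatorname{bad}'(\sigma(x))$;
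- if $x$ is a variable node with out-neighbor $y$, then $\sigma(x)\in\operatorname{good}(\sigma(y))$.

Each condition concerns one node or two adjacent nodes. Legal maps send adjacent nodes to adjacent vertices.

**Lemma 2.** *If some pattern has a total legal map, then there is a plan of length at most $k$. If there is such a plan, then some pattern has an injective total legal map.*

*Proof.* The images of the action nodes, in topological order, satisfy $(*)$.

Conversely, a shortest plan repeats no action, because deleting the earlier of two occurrences preserves $(*)$. Take as nodes its actions and the variables in $B'$ and in their sets $\operatorname{bad}'(a)$. Draw arcs from each action $a$ to $\operatorname{bad}'(a)$, and from each variable to the last action that covers it. By $(*)$ this digraph is acyclic. The part reachable from $B'$ is a pattern, and the identity map is legal. ∎

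**Dependencies.** Fix a pattern $F$ with $\kappa$ nodes, and put $t=\lceil n^{1/2^\kappa}\rceil$.

A *dependency* is a triple $(S,x,\varphi)$, where $S$ is a set of nodes, $x$ is a node, and $\varphi$ is a partial function that assigns vertices to maps on $S$. A map $\sigma$ *obeys* it if $S\subseteq\operatorname{dom}\sigma$ implies $\sigma(x)=\varphi(\sigma|_S)$.

We maintain a set $\Delta$ of dependencies. It always contains those that determine each terminal from $\varnothing$, and those that determine each out-neighbor of an action node from that node. Every total legal map obeys these initial dependencies.

Let $\operatorname{cl}(S)$ be the closure of $S$ under the rules "$S'$ determines $x$" for $(S',x,\varphi)\in\Delta$. We write $\operatorname{cl}(x)$ for $\operatorname{cl}(\{x\})$. A *flat* is a set $\operatorname{cl}(S)$ with $|S|\le w$. A *position* is an injective legal map whose domain is a flat and which obeys $\Delta$. A position on $\operatorname{cl}(S)$ is determined by its values on $S$. So there are at most $2^\kappa n^w$ positions, and we can list them.

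A nonempty set $\mathcal R$ of positions is *robust* if it is closed under restriction to flats and has the following property. For every $\sigma\in\mathcal R$, every flat $E'\supsetneq\operatorname{dom}\sigma$ and every set $Z$ of at most $t$ vertices, $\sigma$ has an extension in $\mathcal R$ with domain $E'$ whose new values avoid $Z$.

**Lemma 3.** *In time $f(\kappa)N^{O(w)}$ one can find either a robust set or a list of at most $2^\kappa\kappa^2t$ dependencies $(E,x,\varphi)$. In the second case, each $E$ is a flat with $x\notin E$, and every injective total legal map that obeys $\Delta$ obeys a member of the list.*

*Proof.* Start with all positions. Consider a surviving position $\sigma$ with domain $E$, and a flat $E'\supsetneq E$. Greedily choose a maximal family of surviving extensions of $\sigma$ to $E'$ whose sets of new values are pairwise disjoint. If the family has at most $t$ members, record the list $L(\sigma)$ of their new values, which has at most $\kappa t$ entries. Then delete $\sigma$ and all its extensions. Repeat until no deletion is possible.

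If some position survives, the survivors form a robust set.

Otherwise, let $\eta$ be an injective total legal map that obeys $\Delta$. Its restrictions to flats are positions. Consider the first step that deletes one of them. This step processes $\sigma=\eta|_E$ for some flat $E$, together with a flat $E'$, and $\eta|_{E'}$ is still present. By maximality, $\eta(x)\in L(\sigma)$ for some $x\in E'\setminus E$.

Hence $\eta$ obeys $(E,x,\varphi_i)$ for some $i\le\kappa t$, where $\varphi_i$ sends each position $\sigma$ on $E$ with a recorded list to its $i$-th entry. Output all these triples. ∎

**Separators.** The *shadow* $\operatorname{sh}(x)$ of a node $x$ consists of all nodes $z$ for which there is a walk from $x$ to $z$ such that every node $y$ on it, including $x$, has $z\in\operatorname{cl}(y)$. Put $\operatorname{sh}(S)=\bigcup_{x\in S}\operatorname{sh}(x)$. Shadows have the following properties.

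- **(S1)** $x\in\operatorname{sh}(x)\subseteq\operatorname{cl}(x)$.
- **(S2)** If $y\in\operatorname{sh}(x)$, then $\operatorname{sh}(y)\subseteq\operatorname{sh}(x)$.
- **(S3)** If $z\in\operatorname{sh}(x)\setminus\operatorname{sh}(S)$, then $x$ and $z$ lie in the same component of $F-\operatorname{sh}(S)$.
- **(S4)** $\operatorname{sh}(x)$ contains all terminals in the component of $x$. If $x$ is an action node, it also contains the out-neighbors of $x$.

For (S2), concatenate the two walks and use transitivity of the closure. For (S3), each node $y$ on the witnessing walk has $z\in\operatorname{sh}(y)$, so $y\notin\operatorname{sh}(S)$ by (S2). Property (S4) comes from the initial dependencies.

Call $(F,\operatorname{cl})$ *separable* if for every set $X$ of at most $2q+1$ nodes there is a set $S$ of at most $q$ nodes such that each component of $F-\operatorname{sh}(S)$ contains at most $q$ nodes of $X$.

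**Lemma 4.** *If there is a robust set $\mathcal R$ and $(F,\operatorname{cl})$ is separable, then $F$ has a total legal map.*

*Proof.* We prove the following statement by induction on $|C|$. Let $C$ be a nonempty connected set of nodes with $\partial C\subseteq\operatorname{sh}(X)$ and $|X|\le2q$, and let $\sigma\in\mathcal R$ have domain $\operatorname{cl}(X)$. Then some legal map on $C\cup\partial C$ agrees with $\sigma$ on $\partial C$. The lemma follows by applying this to each component of $F$, with $X=\varnothing$.

Add a node of $C$ to $X$ to obtain $X'$, and let $S$ be given by separability for $X'$. Since $|X'\cup S|\le w$, we can extend $\sigma$ to some $\sigma'\in\mathcal R$ on $\operatorname{cl}(X'\cup S)$.

Let $C'$ be a component of $C\setminus\operatorname{sh}(X'\cup S)$. Then $|C'|<|C|$ and $\partial C'\subseteq\operatorname{sh}(X'\cup S)$. Let $C^*$ be the component of $F-\operatorname{sh}(S)$ that contains $C'$, and put $X''=S\cup(X'\cap C^*)$. Then $|X''|\le2q$.

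A node of $\partial C'\setminus\operatorname{sh}(S)$ lies in $C^*$ and in the shadow of some $x\in X'$. By (S3), $x\in C^*$. Thus $\partial C'\subseteq\operatorname{sh}(X'')$, and the induction hypothesis applies to $C'$ and the restriction of $\sigma'$ to $\operatorname{cl}(X'')$.

Combine the resulting maps, and use $\sigma'$ on the remaining nodes of $C\cup\partial C$. Every arc is contained in $\operatorname{sh}(X'\cup S)$ or in one of the sets $C'\cup\partial C'$. So the combined map is legal. ∎

The next lemma, proved in Section 5, covers the remaining case.

**Lemma 5.** *There is a function $n_0$, depending only on $\mathcal C$ and $c$, such that the following holds. If there is a robust set and $(F,\operatorname{cl})$ is not separable, then $n<n_0(\kappa)$.*

*Proof of Theorem 2.* For each pattern, start with the initial dependencies and apply Lemma 3.

- If it returns a list, branch on adding one member of the list to $\Delta$, and continue recursively.
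- If it returns a robust set, test separability by exhaustive search over sets of nodes. If the test succeeds, accept. If it fails, decide the whole instance by trying all sequences of at most $k$ actions.

Reject if no branch of any pattern finds a robust set. The answer is correct by Lemmas 2, 3 and 4.

Adding $(E,x,\varphi)$ makes the closed set $E$ non-closed, and it creates no new closed set. So the recursion has depth at most $2^\kappa$. The number of calls is therefore $O\big((2^\kappa\kappa^2t)^{2^\kappa}\big)\le f(\kappa)\,n$. By Lemma 5, the search over action sequences is run only when $n$ is bounded in terms of $k$. The total time is $f(k)N^{O(w)}$. ∎

## 5 Finding a Web

This section proves Lemma 5. Fix a robust set $\mathcal R$, and a set $X$ of at most $2q+1$ nodes that witnesses non-separability.

### 5.1 Tripods in the Pattern

For every $S$ with $|S|\le q$, exactly one component of $F-\operatorname{sh}(S)$ contains more than $q$ nodes of $X$. Call it $\beta(S)$. If $\operatorname{sh}(S)\subseteq\operatorname{sh}(S')$, then $\beta(S')\subseteq\beta(S)$. A node $x$ is a *hub* if it has a neighbor in $\beta(x)=\beta(\{x\})$. We need two facts.

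- **(H1)** Every node $z\in\partial\beta(S)$ is a hub. Indeed, $z\in\operatorname{sh}(S)$, so $\beta(S)\subseteq\beta(z)$ by (S2).
- **(H2)** If $|S|<q$, then $\beta(S)$ contains a hub. Indeed, for $y\in\beta(S)$, the set $\beta(S\cup\{y\})$ is a nonempty proper subset of the connected set $\beta(S)$. So (H1) applies to some node of $\beta(S)$.

A walk $x_0,\dots,x_l$ with $l\ge1$ is *escaping* if for every $i\ge1$ there is a $j<i$ with $x_i\notin\operatorname{cl}(x_j)$. Concatenations and nontrivial prefixes of escaping walks are escaping. A walk that starts at $x$ and then stays in $\beta(x)$ is escaping, since otherwise one of its later nodes would lie in $\operatorname{sh}(x)$.

Write $x\leadsto y$ if there is an escaping walk from $x$ to $y$. This relation is transitive, and hubs exist by (H2). So we can choose a hub $o$ such that every hub $y$ with $o\leadsto y$ also has $y\leadsto o$.

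In fact, *every* hub $x$ has $x\leadsto o$. Since $q\ge3$, the set $\beta(\{x,o\})$ contains a hub $y$. Both $x\leadsto y$ and $o\leadsto y$ hold, and hence $x\leadsto y\leadsto o$.

Put $\Omega=\beta(o)$. By (S2) and (S4), $\Omega$ contains no terminal, and every arc entering $\Omega$ starts at a variable node.

Let $s$ be a variable node that is a hub. A *tripod for $s$* consists of an action node in $\Omega$, its *center*, and three paths from the center, its *legs*, such that:

- the legs share only the center, and all their nodes except possibly $s$ lie in $\Omega$;
- one leg ends in $s$, and the other two end in hubs.

The latter two legs may have length 0 if the center is itself a hub.

**Lemma 6.** *At least $c$ variable hubs have a tripod.*

*Proof.* Suppose that at most $c-1$ do.

*Case 1: some hub in $\Omega$ is an action node.* Using this hub as the center, every variable hub in $\Omega\cup\partial\Omega$ has a tripod. Let $S$ consist of $o$ and the out-neighbors of these variable hubs. Then $|S|\le c$ and $\beta(S)\subseteq\Omega$.

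Let $z$ be the first node of $\beta(S)$ in a topological order. It is not a terminal, so it has an in-neighbor $y$, and $y\in\partial\beta(S)$. Thus $y$ lies in $\operatorname{sh}(S)$ and is a hub in $\Omega\cup\partial\Omega$. If $y$ is an action node, then $z\in\operatorname{sh}(S)$ by (S4) and (S2). If $y$ is a variable node, then $z\in S$. Both contradict $z\in\beta(S)$.

*Case 2: all hubs in $\Omega$ are variable nodes.* A *piece* is a component of $\Omega$ after its hubs are removed. An *exit* of a piece is a hub in $\Omega$ that receives an arc from the piece. If we follow arcs backwards from a node of a piece, we eventually leave the piece, and we do so at a variable hub.

**Claim 1.** *If a piece $C$ has at least two exits, then some variable hub with an arc into $C$ has a tripod.*

Fix a topological order. For an exit $z$, let $R_z$ be the set of nodes of $C$ from which a directed path through $C$ leads to $z$. This set is nonempty and closed under taking in-neighbors in $C$.

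Suppose first that $R_z\cap R_{z'}\neq\varnothing$ for distinct exits $z,z'$. Let $y$ be the last node in this intersection. Directed paths from $y$ to $z$ and to $z'$ through $C$ share only $y$. So $y$ has two out-neighbors and is an action node. Following arcs backwards from $y$ until we leave $C$ gives a third leg. It consists of earlier nodes, so the three legs form a tripod.

Suppose now that the sets $R_z$ are pairwise disjoint. Take a shortest path in $C$ between two of them, say from $y\in R_z$ to $y'\in R_{z'}$, named so that $z$ precedes $z'$. Its interior avoids all these sets. Its first edge is directed away from $y$, because $R_z$ is closed under in-neighbors in $C$. The node $y$ also has an out-neighbor in $R_z\cup\{z\}$, so it is an action node. Take the following legs from $y$:

- a backward path through $R_z$ to a variable hub $s$;
- a directed path through $R_z$ to $z$;
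- the chosen path to $y'$, followed by a directed path through $R_{z'}$ to $z'$.

The nodes $s,y,z,z'$ occur in this topological order. Hence the legs share only $y$, and the claim follows.

A variable node has only one out-neighbor. By Claim 1, at most $c-1$ pieces have two or more exits. Remove these pieces from $\Omega$, and contract each remaining piece to a single node. After discarding loops and merging parallel arcs, we get a digraph of out-degree at most 1. So each of its components has at most one undirected cycle.

If $S$ meets a piece, then $\beta(S)$ avoids that piece. Otherwise the piece would contain a node of $\partial\beta(S)$, which is a hub by (H1).

Let $S_0$ consist of $o$ and one node from each removed piece. Then $\beta(S_0)$ lies within one component of the contracted digraph. Give each node of that component a weight equal to the number of nodes of $X$ that it represents. Delete a node of the cycle, if there is one, and then a weighted centroid of the remaining forest. Every remaining part has weight at most $\lfloor|X|/2\rfloor\le q$.

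Add a representative of each deleted node to $S_0$. This gives a set $S$ of size at most $c+2=q$. The connected set $\beta(S)$ lies within one remaining part, yet it contains more than $q$ nodes of $X$. This is a contradiction. ∎

### 5.2 Gadgets in the Incidence Graph

Fix distinct variable hubs $s_1,\dots,s_c$ and a tripod for each. Let $Q$ be the set of nodes that lie on escaping walks from $o$ to $o$. Since $o\leadsto o$, we have $o\in Q$. Put
$$K=\bigcap_{y\in Q}\operatorname{cl}(y),\qquad J=\{\,i: s_i\in K\,\}.$$

We have $\Omega\subseteq Q$: walk from $o$ inside $\Omega$ through any given node to a hub, and then escape to $o$. Also, every escaping walk from a hub $x\in Q$ to $o$ stays in $Q$, because $o\leadsto x$.

For each $i$, define a walk $W_i$ in $Q$ from $o$ to the center of the $i$-th tripod as follows.

- If $i\in J$, walk from $o$ into $\Omega$ and stay there.
- If $i\notin J$, first follow an escaping walk from $o$ to $o$ through a node $y$ with $s_i\notin\operatorname{cl}(y)$. Then proceed as in the first case.

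The walk $W_i$ followed by any leg of the tripod is escaping, provided that we omit the final node $s_i$ when $i\in J$. In particular, $s_i\in Q$ for $i\notin J$.

Fix $\sigma_0\in\mathcal R$ with domain $\operatorname{cl}(o)$. For $i\in J$, put $p_i=\sigma_0(s_i)$. These are distinct variables. A *port* is a vertex $\sigma(x)$, where $x\in Q$ is a hub and $\sigma\in\mathcal R$ is a position on $\operatorname{cl}(x)$ that agrees with $\sigma_0$ on $K$. For example, $\sigma_0(o)$ is a port.

A *gadget* is a connected subgraph $\Lambda$ of $\Gamma$ with at most $\ell$ vertices, none of which is a $p_i$ with $i\in J$, together with subdivided claws $T_1,\dots,T_c$ in $\Gamma$. The constant $\ell$ is specified in Lemma 7. We require the following for each $i$.

- The center of $T_i$ is an action, and two of its leaves are ports.
- If $i\in J$, the third leaf is $p_i$, and $T_i-p_i\subseteq\Lambda$.
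- If $i\notin J$, the third leaf is a port that is a variable, and $T_i\subseteq\Lambda$.

The $g=3c-|J|$ leaves that are required to be ports, listed in a fixed order, are the *marks* of the gadget. Gadgets are *disjoint* if their graphs $\Lambda$ are.

**Lemma 7.** *There is an $\ell$, bounded in terms of $\kappa$ and $c$, such that the following holds. For every port $u$ and every set $Z$ of at most $t-\ell$ vertices, some gadget avoids $Z$ and contains a neighbor of $u$.*

*Proof.* We *lift* an edge $xy$ of $F$ from a position on $\operatorname{cl}(x)$ as follows. Extend the position within $\mathcal R$ to $\operatorname{cl}(\{x,y\})$, so that the new values avoid $Z$ and all values that have appeared so far. Then restrict it to $\operatorname{cl}(y)$. The value of $y$ is its *copy*, and it is adjacent to the copy of $x$. Walks are lifted edge by edge.

Three observations are immediate.

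- Every vertex that appears is a value of only one node of $F$.
- When an escaping walk is lifted, each copy after the first is a value created during that lift.
- A step between two nodes of $Q$ preserves the values on $K$.

Let $u=\sigma(x)$ as in the definition of a port. Lift an escaping walk from $x$ to $o$, starting from $\sigma$. From the resulting position, lift each $W_i$. From the position at the end of $W_i$, lift the three legs of the $i$-th tripod. In place of a leg of length 0, lift an escaping walk from the center to $o$.

For $i\in J$, the node before $s_i$ on its leg lies in $Q$, so this leg ends at $p_i$. Every other copy after $u$ belongs to an escaping walk from $x$ inside $Q$. It is therefore newly created, and it avoids $Z$ and all values of $\sigma$. These copies form a connected graph $\Lambda$ that contains a neighbor of $u$.

The legs of positive length lift to paths that meet only at the center, by the first observation. A substitute walk uses only its own new vertices after the center, by the second observation, and we shorten it to a path. This gives the claw $T_i$. Its marks are ports by the third observation.

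All walks can be fixed in advance from $F$, $\operatorname{cl}$ and $X$. For given $\kappa$, there are finitely many such triples, up to the labels of the terminals. So the total number of values that appear has a bound $\ell$ depending only on $\kappa$ and $c$. At most $|Z|+\ell\le t$ vertices are ever forbidden, so robustness supplies all the extensions. ∎

### 5.3 Joining the Gadgets

Put
$$\nu=\lfloor t^{1/5}\rfloor,\qquad \theta=18c\,2^\kappa+1,\qquad \rho=2\theta\ell .$$
For large $n$ we have $\nu\ge n^{1/(6\cdot2^\kappa)}$. Since $g\le3c$, this gives $\nu^{\theta/g}>n$.

Two disjoint gadgets are *linked* if the following holds for every $j\le g$. For every set $Y$ of at most $\nu$ vertices that contains neither of their $j$-th marks, these two marks are joined by a path of length at most $\rho$ in $\Gamma-Y$.

**Lemma 8.** *If $n$ is sufficiently large in terms of $\kappa$ and $c$, then there are $\nu^4$ pairwise disjoint gadgets such that any $\nu$ of them include a linked pair.*

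*Proof.* Suppose not. Let $\operatorname{ball}(u,Z,d)$ be the set of vertices reachable from $u$ by a path of length at most $d$ that avoids $Z\setminus\{u\}$.

**Claim 2.** *For $0\le i\le\theta$, every port $u$ and every set $Z$ with $|Z|\le(\theta-i)\nu^3$ satisfy $|\operatorname{ball}(u,Z,i\ell)|\ge\nu^{i/g}$.*

The case $i=0$ is trivial. Assume the claim for some $i<\theta$, and let $|Z|\le(\theta-i-1)\nu^3$.

For large $n$ we have $\theta\nu^3+\ell\nu^4+\ell\le t$. So repeated use of Lemma 7 gives $\nu^4$ disjoint gadgets, each of which avoids $Z$ and contains a neighbor of $u$. By our supposition, some $\nu$ of them are pairwise not linked. For each pair of these, choose an index $j$ and a set $Y$ that witness this. Add all the chosen sets $Y$ to $Z$. The resulting set $Z'$ has size at most $(\theta-i)\nu^3$.

To each of the $\nu$ gadgets, with marks $v_1,\dots,v_g$, assign the box
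$$\operatorname{ball}(v_1,Z',i\ell)\times\dots\times\operatorname{ball}(v_g,Z',i\ell).$$
Marks are ports, so each box has at least $\nu^i$ elements by induction.

The boxes are pairwise disjoint. Indeed, let $j$ and $Y$ be the witnesses for a pair. If the two $j$-th balls met, then the two $j$-th marks would be joined by a walk of length at most $2i\ell\le\rho$ that avoids $Y$.

Every mark is reachable from $u$ within $\ell$ steps through its gadget, which avoids $Z$. So every box is contained in $\operatorname{ball}(u,Z,(i+1)\ell)^g$. This power therefore has at least $\nu^{i+1}$ elements, which proves the claim.

For $i=\theta$ and $Z=\varnothing$, Claim 2 gives a ball with more than $n$ vertices. This is a contradiction. ∎

*Proof of Lemma 5.* Put $r=4\rho+2\ell$. Since $\operatorname{sel}(\mathcal C)<c$, there is an $m\ge2$ such that no graph in $\mathcal C$ contains a $(c,m,r)$-web. Put $M=10cm^2r$. These numbers depend only on $\kappa$, $c$ and $\mathcal C$. We show that $\Gamma$ contains a $(c,m,r)$-web if $n$ is large enough. In particular, we assume $\nu\ge M$.

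Form a graph on the $\nu^4$ gadgets of Lemma 8 by joining linked pairs. It has no independent set of size $\nu$. By Turán's theorem, it has at least $(\nu^7-\nu^4)/2$ edges.

Consider the bipartite graph with $M$ vertices on one side and $M$ private common neighbors for each pair of them. Since $(\nu^4)^{3/2}=\nu^6$, Proposition 2 shows that the graph of gadgets contains it when $n$ is large. So there are $M$ gadgets, which we call *main*, any two of which have at least $M$ common neighbors.

**Claim 3.** *Let $u$ and $v$ be marks of main gadgets, and let $Y$ be a set of fewer than $M$ vertices with $u,v\notin Y$. Then $\Gamma-Y$ contains a path from $u$ to $v$ of length at most $4\rho+\ell$.*

Some main gadget $\Lambda$ avoids $Y$. Let $u$ be the $j$-th mark of its gadget. If that gadget is not $\Lambda$, then the two have a common neighbor that avoids $Y$. Using the two links, we get from $u$ to the $j$-th mark of $\Lambda$ within $2\rho$ steps in $\Gamma-Y$. In the same way, $v$ reaches a mark of $\Lambda$. Joining these two marks inside $\Lambda$ proves the claim.

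We now assemble the web, using a different main gadget for each of the following choices.

- Each anchor $u_x$, for $x\le m$, is a mark of a main gadget.
- For $i\notin J$, the selector $p_i$ is the third leaf of the claw $T_i$ of a main gadget. For $i\in J$, the selector $p_i$ is already defined.
- For each $i$ and each $x<y$, take the claw $T_i$ of a main gadget. Its center is the fork $a_{i,x,y}$.

The chosen claws are disjoint, except for the common leaves $p_i$ with $i\in J$. For each chosen claw, use Claim 3 to connect its first two leaves to $u_x$ and $u_y$. If $i\notin J$, also connect its third leaf to $p_i$.

For each connection, let $Y$ consist of all anchors, all selectors, and all vertices of chosen claws and earlier connections, except the two vertices being connected. This set always has fewer than $M$ elements. Each resulting path from a fork to an anchor or a selector has length at most $\ell+(4\rho+\ell)=r$.

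We have built a $(c,m,r)$-web in $\Gamma$, contrary to the choice of $m$. Hence $n$ is bounded in terms of $\kappa$, $c$ and $\mathcal C$. ∎

## 6 Conclusion

We have determined, under ETH, the subgraph-closed classes of incidence graphs on which planning without preconditions is fixed-parameter tractable. One algorithm covers two effects, bounded variable degree, nowhere dense classes and all other tractable classes. On every remaining class, a subdivided form of the reduction in [4] proves hardness. The selection number determines the best exponent up to a logarithmic factor. We have made no attempt to optimize the dependence on $k$.

The same classification holds for delete-free STRIPS planning, with each action joined to its preconditions and its add effects. To see this, discard the facts that are initially true, as well as add effects that are also preconditions of the same action. Read backwards, a plan is then exactly a sequence satisfying $(*)$, with the goal as $B$, add effects as $\operatorname{good}$ and preconditions as $\operatorname{bad}$.

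Two questions remain open. The first is whether the logarithmic gap in the exponent can be closed; it is inherited from Proposition 1. The second is where the frontier lies for Boolean planning with arbitrary preconditions and effects. There a plan must also avoid conflicts between its actions, and such constraints are not expressed by the arcs of a pattern.
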